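\documentclass[11pt]{amsart}
\usepackage{amssymb,amsmath,amsthm}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\minsp}{minsp}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\re}{Re}

\title[Finding all zeros of a meromorphic function of finite order]{Finding all zeros of a meromorphic function of finite order by root powering and New Q-Newton's method Backtracking}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
When New Q-Newton's method Backtracking (BNQN) is used to solve a transcendental equation $g(z)=0$, the known theorems allow the iterates to diverge to infinity. For regularisation exponents $\tau\geq 1$, we show that this happens on an open set of initial points and of functions in a family of exponential sums. We then show how to prevent it.

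Let $g$ be any meromorphic function of finite order $\rho$ with at least one zero or pole. Let $G$ be its Graeffe transform of degree $k>\rho$ about a generic centre. Our main result is that {\bf every} BNQN sequence for $G/G'$ is bounded. For almost all hyperparameters, almost every sequence converges quadratically and locates a zero or pole of $g$, whatever its multiplicity. Repeated runs from random points, with exact deflation, almost surely list {\bf all} the zeros and poles.

We also prove two results without the transformation. For a positive integer $k>\rho/2$ and almost every $\lambda$, all BNQN sequences for $g(z)-\lambda z^k$ are bounded. For any non-constant meromorphic $g$ which does not have $0$ as an asymptotic value, there is a weight in the regularisation term, depending on $g$, with which BNQN ($\tau=1$, random hyperparameters and initial point) almost surely converges to a zero.
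\end{abstract}

\maketitle

\section{Introduction}

Many equations which one wants to solve are transcendental. Examples are the equations for zeros of zeta functions, for eigenvalues of differential operators, and for characteristic roots of delay equations. For polynomials, several iterative methods are known to converge to a root from almost every initial point. For transcendental functions there is a further difficulty: the sublevel sets of $|g|$ are unbounded, so an iteration can decrease $|g|$ at every step and still run off to infinity.

Truong, To, Nguyen, Nguyen, Nguyen and Helmy \cite{source} introduced New Q-Newton's method. They proposed its Backtracking version \cite{truong}, which we abbreviate to BNQN, as a root finder for meromorphic functions. For a generic function and a random initial point they obtained two alternatives \cite[Subsection 3.2]{source}: the sequence tends to infinity, or it converges quadratically to a root. They excluded the first alternative for polynomials. As far as we know, it has not been excluded for any general class of transcendental functions, so a run on such a function has had no guarantee of finding anything. This paper provides such a guarantee.

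We first recall the algorithm. For a real symmetric matrix $A$, let $\minsp(A)$ be the smallest absolute value of an eigenvalue, and let $|A|=(A^2)^{1/2}$. We identify $\R^2$ with $\C$.

\medskip
\noindent\fbox{\parbox{0.96\textwidth}{
{\bf Algorithm 1: BNQN for a non-constant meromorphic function $q$.}

Given: $\tau\geq 1$, distinct real numbers $\delta_0,\delta_1,\delta_2$, and a smooth weight $\omega:\C\to[1,\infty)$. Put $\kappa=\frac12\min_{i\neq j}|\delta_i-\delta_j|$ and $f=|q|^2/2$, with $f=+\infty$ at poles.

Start at a point $z_0$ which is not a pole, and put $z_{n+1}=F(z_n)$. Here $F(z)=z$ if $\nabla f(z)=0$. Otherwise:

1. $h=\omega(z)|\nabla f(z)|^{\tau}$.

2. $A=\nabla^2f(z)+\delta_jh\,Id$, for the first $j$ with $\minsp(A)\geq\kappa h$.

3. $w=|A|^{-1}\nabla f(z)$ and $\widehat w=w/\max\{1,|w|\}$.

4. $F(z)=z-\gamma\widehat w$, for the first $\gamma\in\{1,3^{-1},3^{-2},\ldots\}$ with
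$$f(z-\gamma\widehat w)\leq f(z)-\gamma\langle\widehat w,\nabla f(z)\rangle/3.$$
}}
\medskip

{\bf Unless a weight is mentioned, $\omega\equiv1$.} Then this is Algorithm 2 of \cite{truong} with first trial step $1$, and $\tau$ is the exponent $1+\alpha$ of \cite{source}. We write $\delta=(\delta_0,\delta_1,\delta_2)$. ``Almost every'' refers to Lebesgue measure.

Now let $g\not\equiv0$ be meromorphic on $\C$ of finite order $\rho$. Let $\zeta_1,\zeta_2,\ldots$ be its distinct zeros and poles. Let $m_j$ be the multiplicity of $\zeta_j$, taken negative for a pole. Fix an integer $k>\rho$ and a centre $c\in\C$ such that the numbers
$$W_j=(\zeta_j-c)^k$$
are non-zero and distinct. This excludes only countably many $c$. The Graeffe (or root powering) transform of $g$ and its logarithmic derivative are
\begin{equation}\label{EqL}
G(Z)=\prod_{u^k=Z}g(c+u),\qquad
L(Z)=\frac{G'(Z)}{G(Z)}=\frac1{kZ}\sum_{u^k=Z}u\,\frac{g'(c+u)}{g(c+u)}.
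\end{equation}
Evaluating $L$ takes $k$ evaluations of $g'/g$ and no knowledge of the zeros. If finitely many $W_j$ have been found and $S$ is the set of the remaining indices, the deflated function is
$$L_S(Z)=L(Z)-\sum_{j\notin S}\frac{m_j}{Z-W_j}.$$
In the first run $L_S=L$. Our main result is as follows.

\begin{theorem}\label{TheoremMain}
Let $g$ be a meromorphic function of finite order $\rho$ with at least one zero or pole, and let $k>\rho$ and $c$ be as above. Apply BNQN to $q=1/L_S$, where $S$ is non-empty and has finite complement. Then:

1) For every $\delta$ and every initial point $Z_0$ with $L_S(Z_0)\neq0$, the sequence $\{Z_n\}$ is bounded. More precisely, for $\rho/k<\beta<1$ there is $C=C(g,k,c,\beta)$ such that
$$\sup_n|Z_n|\leq C\left(1+|Z_0|+|L_S(Z_0)|^{-1/(1-\beta)}\right).$$

2) For almost every $\delta$, every $S$ and almost every $Z_0$, the sequence converges quadratically to some $W_j$ with $j\in S$. Exactly one of the $k$ points $c+W_j^{1/k}$ is a zero or pole of $g$, and $m_j=1/q'(W_j)$.

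3) Fix $\delta$ as in 2) and any disc. Run BNQN repeatedly from independent uniformly distributed points of this disc, deflating the exact limit after each run, as long as $S$ is non-empty. Then almost surely every zero and every pole of $g$ is found, each exactly once.
\end{theorem}

The theorem makes no genericity assumption on $g$. It has no condition on multiplicities, on the location of the zeros, or on asymptotic values. For example, since the functions below have order at most $1$, it gives the following.

\begin{corollary}
With $k=2$ and random $c$ and $\delta$, the procedure in part 3) almost surely lists all zeros of the Riemann zeta function. The same holds for any Dirichlet $L$-function and any non-zero exponential polynomial.
\end{corollary}

It is natural to ask whether the transformation is needed. The function $e^z$ shows that BNQN can diverge when $0$ is an asymptotic value, that is, a limit of the function along a path to infinity. One might hope to avoid divergence by solving $g=a$ for a generic $a$. This is false.

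\begin{theorem}\label{TheoremDivergence}
1) For every $D>0$ there are $M>0$ and a non-empty open set of $(b_0,b_1,b_2,b_3,a,z_0)\in\C^6$ with the following property. For all $\tau\geq1$ and all $\delta$ with $\max|\delta_i|\leq D$, the BNQN sequence for
$$q(z)=\sum_{j=0}^3b_je^{M(-1+2\pi ij)z}-a$$
starting at $z_0$ tends to infinity, and $|q(z_n)|\geq1/2$ for all $n$. Each such $q$ has infinitely many zeros.

2) For every weight $\omega$ there is an entire function $g$ such that, for each $\tau\geq1$ and $\delta$, BNQN for $g-a$ diverges in the same way for a non-empty open set of $(a,z_0)$.
\end{theorem}

A generic monomial achieves what a generic constant does not. In this sense of ``generic'', the first alternative in \cite{source} never occurs for functions of finite order.

\begin{theorem}\label{TheoremGeneric}
Let $g$ be meromorphic of finite order $\rho$, and let $k>\rho/2$ be a positive integer. For almost every $\lambda\in\C$, every BNQN sequence for $g(z)-\lambda z^k$ is bounded. For such $\lambda$ and almost every $(\delta,z_0)$, the sequence converges to a zero of this function.
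\end{theorem}

Our last result has no growth condition. It says that, with a suitable weight, only an asymptotic value at the target can obstruct convergence. By part 2) of Theorem \ref{TheoremDivergence}, the weight must depend on $g$.

\begin{theorem}\label{TheoremWeight}
Let $g$ be any non-constant meromorphic function on $\C$, and let $\tau=1$.

1) There is a weight such that, for almost every $(\delta,z_0)$, the BNQN sequence for $g$ either converges to a zero of $g$, or tends to infinity with $g\to0$ along the polygonal path through the iterates. If $0$ is not an asymptotic value of $g$, only the first case occurs.

2) There is a weight such that, for almost every $(\delta,a,z_0)$, the BNQN sequence for $g-a$ converges quadratically to a solution of $g(z)=a$.
\end{theorem}

Part 2) applies even to entire functions for which every complex number is an asymptotic value \cite{gross2}. The weights are shown to exist, but we give no formula for them.

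{\bf New contribution in this paper:} Earlier work describes the bounded BNQN sequences, and the new results are about infinity. For Theorem \ref{TheoremMain} we observe that root powering spreads the zeros so far apart that the cost function is very large on a sequence of annuli. A descent method with bounded steps cannot cross these annuli. The same annuli work after any number of deflations, and this is why no zero is missed. For Theorem \ref{TheoremWeight} we prove a version of Gross' star theorem for the discrete iteration, using an almost invariant measure.

{\bf The role of randomness:} The boundedness statements hold for all $\delta$ and all admissible initial points. As in \cite{source}, a random $\delta$ ensures that preimages of null sets are null, and a random initial point then avoids the critical points which are not roots.

Section 2 reviews related work. Section 3 contains the proofs. Section 4 discusses implementation and open questions.

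\section{Overview of the literature}

\subsection{Brief review of globally convergent methods for polynomials}
McMullen \cite{mcmullen} proved that no purely iterative rational algorithm is generally convergent for polynomials of degree at least $4$. Shub and Smale \cite{shub-smale} obtained general convergence by allowing complex conjugation. Hubbard, Schleicher and Sutherland \cite{hss} gave a finite set of initial points from which Newton's method finds all roots. Sumi \cite{sumi} proved almost sure convergence of Newton's method with random complex damping, and Kalantari \cite{kalantari} studied a descent version of Newton's method.

For BNQN, Forn\ae ss, Hu and Truong \cite{fht} removed the genericity assumption of \cite{source}. They proved almost everywhere convergence for rational functions $P/Q$ with $\deg P>\deg Q$, for which the cost function has compact sublevels. Proposition \ref{PropositionBounded} below is, for $\omega\equiv1$, essentially due to \cite{source,truong,fht}. We prove it because we need it with a weight. Tran and Truong \cite{tran-truong} studied BNQN for the Riemann $\xi$ function.

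\subsection{Brief review of transcendental equations}
Newton's method often diverges for entire functions. For $Pe^Q$, with polynomials $P,Q$ and $\deg Q\geq3$, the basins of the roots have finite area \cite{haruta}. Buff and R\"uckert \cite{buff-ruckert} related domains of divergence to the asymptotic value $0$. Bergweiler, Drasin and Langley \cite{bdl} showed that such domains can exist without any finite asymptotic value. Contour integration \cite{delves-lyness} finds the zeros in a prescribed bounded region, and is a different kind of method from those studied here.

We use several classical ideas. Root powering is due to Dandelin, Lobachevsky and Graeffe, and P\'olya \cite{polya} applied it to power series. Dividing a function by its derivative to make the roots simple goes back to Schr\"oder, and is suggested for BNQN in \cite{source}. Lemma \ref{LemmaBarrier} is in the spirit of Wiman's minimum modulus theorem and of the standard estimates for logarithmic derivatives. Gross' star theorem \cite{gross} says that a branch of the inverse of a meromorphic function continues along almost every ray, and Lemma \ref{LemmaGross} adapts its length--area proof. For Nevanlinna theory we refer to \cite{hayman}.

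\section{Proofs of the main results}

\subsection{Bounded sequences}
Algorithm 1 is well defined. Each of the two eigenvalues of $\nabla^2f$ rules out at most one $\delta_j$, and $\langle\widehat w,\nabla f\rangle>0$. Every step has length at most $1$, and $f$ never increases. In complex notation,
$$\nabla f=q\,\overline{q'},\qquad \nabla^2f\cdot v=|q'|^2v+p\,\bar v,\qquad p=q\,\overline{q''}.$$
Thus $\nabla^2 f$ has eigenvalues $|q'|^2\pm|p|$. If $p\neq0$, let $J$ be the reflection $v\mapsto(p/|p|)\bar v$ and put $t=(|q'|^2+\delta_jh)/|p|$. Then $A=|p|(t\,Id+J)$. If $|t|<1$, then $|A|=AJ$, and so
\begin{equation}\label{EqStep}
w=|p|^{-1}(Id+tJ)^{-1}\nabla f .
\end{equation}

\begin{proposition}\label{PropositionBounded}
Fix $q$, $\tau\geq1$ and a weight $\omega$.

1) Every BNQN sequence either tends to infinity or converges to a zero of $qq'$. Convergence to a simple zero of $q$ is quadratic.

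2) For almost every $\delta$, preimages of null sets under $F$ are null.

3) For such $\delta$, the initial points whose sequences converge to a finite point with $q\neq0$ form a null set.
\end{proposition}

\begin{proof}
1) Near a point which is neither a pole nor critical for $f$, both $A$ and $A^{-1}$ are bounded. By Taylor's formula, $\gamma$ and the decrease of $f$ in one step are bounded below there. Since $f(z_n)$ is non-increasing and non-negative, every finite cluster point is a critical point.

Move a critical point to $0$. If $q$ has a zero of order $N$ there, then $|\nabla f|\asymp|z|^{2N-1}$, and both eigenvalues of $\nabla^2f$ are $\asymp|z|^{2N-2}$. Otherwise $q-q(0)$ has a zero of order $N\geq2$. Then $|\nabla f|\asymp|z|^{N-1}$, and both eigenvalues have absolute value $\asymp|z|^{N-2}$. In both cases $h$ is smaller than the eigenvalues by a factor $O(|z|)$, because $\tau\geq1$. So near $0$ the algorithm selects $\delta_0$, and $|F(z)|\leq C|z|$.

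Suppose that a sequence clusters at $0$ without converging to it. Then it also has a cluster point in $r\leq|z|\leq Cr$ for every small $r$. This is impossible, since critical points are isolated. At a simple zero we have $w=z+O(|z|^2)$ and $\langle w,\nabla f\rangle=(2+o(1))f$. Hence $\gamma=1$ is accepted and $F(z)=O(|z|^2)$.

2) For a real number $d$, put $A_d=\nabla^2f+dh\,Id$ and $w_d=|A_d|^{-1}\nabla f$. At each non-critical point, $F$ agrees with one of the countably many maps
$$z-\gamma w_d(z),\qquad z-\gamma w_d(z)/|w_d(z)|,\qquad d\in\{\delta_0,\delta_1,\delta_2\}.$$
These are smooth where $\nabla f\neq0$ and $A_d$ is invertible. By Fubini's theorem and the inverse function theorem, it suffices to show that for almost every $z$ their Jacobians vanish for only countably many $d$.

Fix $z$. The values of $d$ with $A_d(z)$ invertible form at most three intervals. On each of them, $w_d=A_d^{-1}u$ near $z$, where $u$ is one of the fields $\nabla f$, $-\nabla f$, $J\nabla f$. The Jacobian of $z-\gamma A_d^{-1}u$ is a rational function of $d$ which tends to $1$ as $d\to\infty$. So it has finitely many zeros.

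For the second map, $w_d/|w_d|=\pm v_d/|v_d|$, where $v_d=\operatorname{adj}(\nabla^2f)u+dhu$. The derivative of a unit vector field is singular, so the Jacobian is $1\mp\gamma\dv(v_d/|v_d|)$. Suppose that $\nabla f(z)$ is not an eigenvector of $\nabla^2f(z)$. Then $v_d(z)\neq0$ for all real $d$, and $\dv(v_d/|v_d|)$ is real analytic in $d\in\R$. Its limits at $\pm\infty$ are $\pm\dv(u/|u|)$. So it is not a non-zero constant, and the zeros of the Jacobian are isolated.

Finally, $\nabla f$ is an eigenvector exactly where $qq''/q'^2$ is real. This is a null set unless $qq''/q'^2$ is a real constant. In that case $q/q'=\alpha_1z+\alpha_2$ with $\alpha_1\in\R$, and $w_d/|w_d|=(\alpha_1z+\alpha_2)/|\alpha_1z+\alpha_2|$. The Jacobian is then $1-\gamma\alpha_1/|\alpha_1z+\alpha_2|$, which vanishes on at most a circle.

3) There are countably many possible limits, so we treat one of them. After a rigid motion it is $0$, and $f=f(0)+b\re z^N+O(|z|^{N+1})$ with $b>0$ and $N\geq2$. By 2) we may ignore sequences which land exactly on $0$. Put $\psi=N\arg z$. In (\ref{EqStep}) we have $t=O(|z|)$, $\nabla t=O(1)$ and $DJ=O(1/|z|)$. Hence
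$$w=z\left(\frac{e^{-i\psi}}{N-1}+\mathcal E(z)\right),\qquad \mathcal E=O(|z|),\quad D\mathcal E=O(1).$$

If $N=2$ and $z=x+iy$, then $f(z)-f(z-w)=b(x^2+3y^2)+O(|z|^3)$, while $\langle w,\nabla f\rangle=2b|z|^2+O(|z|^3)$. So $\gamma=1$ on a small disc, and there $DF$ is close to $\operatorname{diag}(0,2)$.

Let $N\geq3$. Since $\langle w,\nabla f\rangle\asymp|z|^N$ and the second order Taylor remainder is $O(\gamma^2|z|^N)$, the accepted $\gamma$ is bounded below. Along a sequence converging to $0$ we have $f\geq f(0)$, so we can choose representatives with $|\psi_n|\leq\pi/2+o(1)$. One step changes $\psi$ by
$$N\arg\left(1-\frac{\gamma e^{-i\psi}}{N-1}\right)+O(|z|).$$
The main term has the sign of $\sin\psi$. Its absolute value is at least a positive constant times $|\sin\psi|$, and at most $N\arcsin\frac1{N-1}\leq\pi/2$. Therefore the sequence eventually stays in one sector, and $|\psi_{n+1}|\geq(1+c_1)|\psi_n|-o(1)$ with $c_1>0$. This forces $\psi_n\to0$. For small $|z|$ and $|\psi|$ the value $\gamma=1$ is accepted, because
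$$1-\left(1-\frac1{N-1}\right)^N>1-\frac1e>\frac12\geq\frac{N}{3(N-1)}.$$
In the coordinates $(\log|z|,\psi)$, this region is a half-strip on which $DF$ is close to $\operatorname{diag}(1,1+\frac N{N-2})$.

In both cases the tail of the sequence lies in one of finitely many convex regions on which the second coordinate is bounded. On each region, $F$ preserves the cone $|d_1|\leq|d_2|$ of difference vectors and multiplies $|d_2|$ by at least $3/2$. So each vertical line contains at most one point whose whole sequence stays in the region. These points form a null set, and 2) completes the proof.
\end{proof}

\subsection{Finding all zeros}
The function $G$ in (\ref{EqL}) is meromorphic on $\C$. The function $u\mapsto G(u^k)$ is a product of $k$ functions of order $\rho$, and its Nevanlinna characteristic at $r$ equals $T(r^k,G)$. So $G$ has order at most $\rho/k<1$. By the choice of $c$, its zeros and poles are the $W_j$, with multiplicities $m_j$. Hadamard's factorisation theorem gives $G(Z)=G(0)\prod_j(1-Z/W_j)^{m_j}$. Therefore
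\begin{equation}\label{EqSum}
L_S(Z)=\sum_{j\in S}\frac{m_j}{Z-W_j},\qquad
\sum_{|W_j|\leq T}|m_j|=O(T^{\beta'})\quad\text{for all }\beta'>\rho/k .
\end{equation}
The series converges absolutely and locally uniformly away from the $W_j$.

\begin{lemma}\label{LemmaBarrier}
Let $\rho/k<\beta<1$. There are $C_1$ and $T_0$, independent of $S$, such that for each $T\geq T_0$ there is $R\in[T,2T]$ with
$$|L_S(Z)|\leq C_1T^{\beta-1}\qquad\text{whenever }R-1\leq|Z|\leq R+1 .$$
\end{lemma}

\begin{proof}
Put $d_j=\big|R-|W_j|\big|$ and $\Lambda(R)=\sum_j|m_j|/(1+d_j)$, the sum being over all indices. Take $\rho/k<\beta'<\beta$. By (\ref{EqSum}),
$$\frac1T\int_T^{2T}\Lambda(R)\,dR\leq\frac{2\log(1+4T)}T\sum_{|W_j|\leq4T}|m_j|+\sum_{|W_j|>4T}\frac{2|m_j|}{|W_j|}=O(T^{\beta'-1}\log T).$$
So for large $T$ some $R\in[T,2T]$ has $\Lambda(R)\leq T^{\beta-1}<1/4$. Since $|m_j|\geq1$, all $d_j$ then exceed $3$. On the annulus we get $|Z-W_j|\geq d_j-1\geq(1+d_j)/2$, and hence $|L_S(Z)|\leq2\Lambda(R)$.
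\end{proof}

\begin{proof}[Proof of Theorem \ref{TheoremMain}]
By (\ref{EqSum}), $q=1/L_S$ is a non-constant meromorphic function. Its zeros are exactly the $W_j$ with $j\in S$. They are simple, and $q'(W_j)=1/m_j$.

1) Since $f$ does not increase, $|L_S(Z_n)|\geq|L_S(Z_0)|$ for all $n$. Apply Lemma \ref{LemmaBarrier} with
$$T=T_0+2+|Z_0|+\left(2C_1/|L_S(Z_0)|\right)^{1/(1-\beta)}.$$
On the resulting annulus $|L_S|<|L_S(Z_0)|$, so the annulus contains no $Z_n$. We have $|Z_0|<R-1$, and the steps have length at most $1$. Hence $|Z_n|<R\leq2T$ for all $n$.

2) There are countably many sets $S$. So almost every $\delta$ satisfies Proposition \ref{PropositionBounded} for all the functions $1/L_S$ at once. By 1), almost every sequence converges to a zero of $q$. This zero is simple, so the convergence is quadratic. The $W_j$ are distinct, so $\zeta_j$ is the only zero or pole of $g$ among the points $c+W_j^{1/k}$.

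3) Each initial point is independent of the earlier runs. By 2), almost surely every run finds a new $W_j$. This proves the claim if there are finitely many indices, so assume that there are infinitely many. Almost surely the initial points also visit each open subset of the disc infinitely often. Fix an outcome with these two properties.

Let $S_i$ be the index set in run $i$, and suppose that $S_\infty=\bigcap_iS_i$ is not empty. Away from the $W_j$, the functions $L_{S_i}$ converge locally uniformly to $\sum_{j\in S_\infty}m_j/(Z-W_j)$. This function has a pole, so it is not identically zero. Hence there are a smaller disc $B$ and $\eta>0$ such that $|L_{S_i}|\geq\eta$ on $B$ for all large $i$.

The constant in 1) does not depend on $S$. So all late runs which start in $B$ stay in one bounded set. There are infinitely many such runs, and they find distinct points $W_j$. But a bounded set contains only finitely many $W_j$. This contradiction shows that $S_\infty$ is empty.
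\end{proof}

\begin{remark}
Part 1) fails for $k=\rho$. Take $g=(z-1)e^z$, $k=1$ and $c=0$, so that $q=1-1/Z$. On the negative real axis, $\nabla f$ is positive and is an eigenvector of $\nabla^2f$. So every step moves to the left, and by Proposition \ref{PropositionBounded} the sequence tends to infinity.
\end{remark}

\subsection{Divergence on open sets}
The idea is to make one step of BNQN close to a translation by a period, in such a way that nearby sequences are attracted.

\begin{lemma}\label{LemmaDivergence}
Let $E$ be an entire function with
$$E(0)=1,\quad E'(0)=-1,\quad E''(0)=i,\quad E'''(0)=2+2i .$$
There are $\eta\in(0,1/2)$ and a compact neighbourhood $B\subset\{|v|\leq1/4\}$ of $0$ with the following property. Let $x_{n+1}=x_n+\ell_n$, where $0<\ell_n\leq1/2$ and $|\ell_{n+1}/\ell_n-1|<\eta$. Put $B_n=x_n+\ell_nB$. Let $|a+1|<\eta$, and let $g$ be an entire function with
$$|e^ng(x_n+\ell_nv)-E(v)|<\eta\qquad(|v|\leq1/3,\ n\geq0).$$
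Then BNQN for $g-a$ maps $B_n$ into $B_{n+1}$, provided that $n\geq n_0(E,\ell_0)$ and $\ell_n\,\omega\max|\delta_i|<\eta$ on $B_n$.
\end{lemma}

\begin{proof}
Let $\Phi(v)=v-1-\overline{E'(v)}/|E''(v)|$. For $v=x+iy$ we have
$$\overline{E'(v)}=-1-y-ix+O(|v|^2),\qquad|E''(v)|=1+2(x+y)+O(|v|^2).$$
Hence $\Phi(v)=(i-1)(x+y)+O(|v|^2)$, and $D\Phi(0)^2=0$. There is a norm in which $\|D\Phi(0)\|<1/2$. Let $B$ be a closed ball in this norm, so small that $\Phi(B)\subset\frac12B$ and
\begin{equation}\label{EqArmijo}
\re E(v)-e^{-1}\re E(v')>\frac{|E'(v)|^2}{3|E''(v)|}+\frac1{10}\qquad(v,v'\in B).
\end{equation}
This is possible because $1-1/e>1/3+1/10$.

Let $z=x_n+\ell_nv$ with $v\in B$. By Cauchy's estimates, the first two derivatives of $e^ng(x_n+\ell_nv)$ differ from those of $E$ by $O(\eta)$. Since $\ell_n\geq2^{-n}\ell_0$, for $n\geq n_0$ we have $e^{-n}<\eta$ and $|\nabla f|\leq1$. Then $q=1+O(\eta)$, $h\leq\omega|\nabla f|$, and
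$$\nabla f=e^{-n}\ell_n^{-1}\big(\overline{E'(v)}+O(\eta)\big),\qquad|p|=e^{-n}\ell_n^{-2}\big(|E''(v)|+O(\eta)\big).$$
So $t=O(\eta)$, whichever $\delta_j$ is selected. By (\ref{EqStep}),
$$w=\ell_n\big(\overline{E'(v)}/|E''(v)|+O(\eta)\big).$$
For small $B$ and $\eta$ this gives $|w|<1$ and $z-w=x_{n+1}+\ell_{n+1}v'$, with $v'=\Phi(v)+O(\eta)\in B$. Moreover,
\begin{align*}
f(z)-f(z-w)&=e^{-n}\big(\re E(v)-e^{-1}\re E(v')+O(\eta)\big),\\
\langle w,\nabla f\rangle&=e^{-n}\big(|E'(v)|^2/|E''(v)|+O(\eta)\big).
\end{align*}
By (\ref{EqArmijo}), $\gamma=1$ is accepted if $\eta$ is small.
\end{proof}

\begin{proof}[Proof of Theorem \ref{TheoremDivergence}]
1) The four conditions on $E(v)=\sum_{j=0}^3b_j^*e^{(-1+2\pi ij)v}$ form a Vandermonde system, so they determine $b^*$. Take $M>\max\{2,D/\eta\}$, $x_n=n/M$ and $\ell_n=1/M$. For $g=q+a$, the function
$$e^ng(x_n+\ell_nv)=\sum_{j=0}^3b_je^{(-1+2\pi ij)v}$$
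does not depend on $n$. So Lemma \ref{LemmaDivergence} applies to all $b$ near $b^*$, all $a$ near $-1$ and all $z_0\in B_{n_0}$. The sequence tends to infinity, and $|q(z_n)|$ decreases to $|a|>1/2$. If $q$ had finitely many zeros, then by Hadamard's theorem it would be a polynomial times one exponential. This is impossible, since $a\neq0$ and $b\neq0$.

2) Choose a $C^1$ function $\ell:[0,\infty)\to(0,1/2]$ with $|\ell'|<\eta$ and $\ell(x)\max_{|z-x|\leq1}\omega(z)\to0$ as $x\to\infty$. Put $x_0=1$ and $\ell_n=\ell(x_n)$. Then $x_n\to\infty$ and $|\ell_{n+1}/\ell_n-1|<\eta$. The discs $|z-x_n|\leq\ell_n/3$ are separated from each other by circles centred at $0$.

By Runge's theorem, choose polynomials $P_n$ successively, so that $P_0+\cdots+P_n$ approximates $e^{-n}E((z-x_n)/\ell_n)$ on the $n$-th disc and $P_n$ is very small inside the preceding circle. If the errors decrease fast enough, $g=\sum P_n$ is entire and satisfies the hypothesis of Lemma \ref{LemmaDivergence}. For each $\delta$, the lemma applies for all large $n$.
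\end{proof}

\subsection{Generic functions}
Here the annuli need not be free of low values of $f$. We show that a sequence which enters one of them is caught near a root.

\begin{proof}[Proof of Theorem \ref{TheoremGeneric}]
Put $u=g/z^k$ and $q=z^k(u-\lambda)$. If $u$ is constant, then $q$ is a non-constant polynomial for $\lambda\neq u$, and all sequences are bounded. So assume that $u$ is not constant. Fix $\rho<\rho'<2\sigma<2k$.

The functions $u$ and $u'$ have order at most $\rho$. Hence $u'$ has $O(r^{\rho'})$ zeros in $|z|\leq4r$. By the Ahlfors--Shimizu form of the characteristic, the image of this disc under $u$ has spherical area $O(r^{\rho'})$, counted with multiplicity. By the Cauchy--Schwarz inequality, there are $r_1\in(r,2r)$ and $r_2\in(3r,4r)$ such that the images of the circles $|z|=r_i$ have spherical length $O(r^{\rho'/2})$.

Let $K_r$ consist of these two image curves and the values of $u$ at the zeros of $u'$ in $|z|\leq4r$. Put $\epsilon=r^{-\sigma}$. The spherical $\epsilon$-neighbourhood of $K_r$ has area $O(r^{\rho'/2-\sigma})$. By the Borel--Cantelli lemma, for almost every $\lambda$ the disc $D(\lambda,\epsilon)$ misses $K_r$ for all large $r=2^j$. Fix such a $\lambda$.

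Suppose that a sequence is unbounded, and put $M_0=|q(z_0)|$. For every large $r=2^j$, some iterate lies in $2r\leq|z|\leq3r$. At this iterate $|u-\lambda|\leq\eta\epsilon$, where $\eta=M_0r^{\sigma-k}\to0$. Let $V$ be the component of $u^{-1}(D(\lambda,\epsilon))$ which contains it. Then $V$ misses both circles, so it lies in $r<|z|<4r$. The map $u:V\to D(\lambda,\epsilon)$ is proper and unbranched, hence conformal. Let $\varphi$ be its inverse, and put $z^*=\varphi(\lambda)$ and $d=\epsilon|\varphi'(\lambda)|$. By Koebe's one-quarter theorem, $D(z^*,d/4)\subset V$.

Let $z$ be any point of $V$ with $|q(z)|\leq M_0$. Then $|u(z)-\lambda|\leq\eta\epsilon$, and Koebe's growth theorem gives $|z-z^*|\leq2\eta d$. On $V$ we have $|q|\leq(4r)^k\epsilon$, while $|q'(z^*)|\geq r^k\epsilon/d$. Cauchy's estimates now give, for large $r$,
$$|q''(z)|\leq Cr^k\epsilon/d^2,\qquad|q'(z)|\geq r^k\epsilon/(2d),\qquad|qq''|\leq C\eta|q'|^2\leq|q'|^2/2 ,$$
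with constants independent of $r$. With $\delta_{\max}=\max|\delta_i|$, it follows that
$$\minsp(A)\geq\max\{\kappa h,\ |q'|^2/2-\delta_{\max}h\}\geq\frac{\kappa|q'|^2}{2(\kappa+\delta_{\max})}.$$
Hence $|w|\leq C|q/q'|\leq C'\eta d$, and $F(z)\in D(z^*,d/4)\subset V$ for large $r$. By induction the sequence stays in $V$, a contradiction. The last assertion of the theorem follows from Proposition \ref{PropositionBounded}.
\end{proof}

\subsection{Functions of arbitrary growth}
We prove the two parts of Theorem \ref{TheoremWeight} together. Let $q=g-a$, where $a$ has distribution $P$, and define $P$ and $Y$ as follows.

- In Case 1, $P$ is the point mass at $0$, and $Y$ is the set of zeros of $g'$ which are not zeros of $g$.

- In Case 2, $P$ is a Gaussian measure on $\C$, and $Y$ is the set of all zeros of $g'$.

For $P$-almost every $a$, the set $Y=\{y_1,y_2,\ldots\}$ consists exactly of the critical points of $f$ which are not roots. Put $\Omega=\C\setminus Y$ and
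$$d(z)=\tfrac14\min\{1,\dist(z,Y)\},\qquad B(z)=D(z,d(z)).$$

We first use a weight which is infinite on $Y$, and make it finite at the end. Write $\omega=1/s$, where $s$ is smooth and positive on $\Omega$. Since $\tau=1$, the step at $z$ has length at most $s(z)/\kappa$. Put
$$[s]=s+|\nabla s|^2/s+\|\nabla^2s\|,\qquad \mu=\frac{|q'|}{s|q|},\qquad\Theta(z)=|q(z)|-|q(F(z))| .$$
Note that $|\nabla s|\leq[s]$. Let $\Delta_j$ be the set of $\delta$ with $\max|\delta_i|\leq j$, $\kappa\geq1/j$ and $\big||\delta_0|-\kappa\big|\geq1/j$. These compact sets increase, and their union has full measure.

The next lemma shows that the density $\mu$ is almost invariant. The error is bounded by the decrease of $|q|$, so it is summable along a sequence.

\begin{lemma}\label{LemmaMeasure}
Let $j\geq1$. Let $K$ be a compact set of pairs $(a,z)$ such that $z\in\Omega$ is not a pole and $\nabla f(z)\neq0$. There is $\epsilon>0$ such that, if $\delta\in\Delta_j$, $(a,z)\in K$ and $[s]\leq\epsilon$ on $B(z)$, then:

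1) $|F(z)-z|\leq d(z)/2$, the function $|q|$ decreases along the segment from $z$ to $F(z)$, and $\Theta(z)\geq s(z)|q'(z)|/(2j)$.

2) $F$ is a diffeomorphism on a neighbourhood of the closed disc with centre $z$ and radius $2s(z)/\kappa$.

3) $\mu(F(z))\det DF(z)\geq e^{-\Theta(z)}\mu(z)$.
\end{lemma}

\begin{proof}
We work on a disc of small fixed radius about $z$, on which $f$ has bounded derivatives and $|\nabla f|$ is bounded below. All constants depend only on $K$ and $j$.

For small $\epsilon$, the number $h=|\nabla f|/s$ is much larger than $\|\nabla^2f\|$. If $|\delta_0|>\kappa$, the algorithm therefore selects $\delta_*=\delta_0$. Otherwise $|\delta_1|\geq\kappa+1/j$, and it selects $\delta_*=\delta_1$. The matrix $A$ is definite, so with $e=\nabla f/|\nabla f|$ we get
$$w=\frac s{|\delta_*|}\left(Id+\frac{s\nabla^2f}{\delta_*|\nabla f|}\right)^{-1}e=V+\widetilde V,\qquad V=\frac{s\,e}{|\delta_*|}.$$
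Here $\widetilde V=O(s^2)$ and $D\widetilde V=O(s^2+s|\nabla s|)=O(\epsilon s)$. Also $\|DV\|^2=O(s^2+|\nabla s|^2)=O(\epsilon s)$.

Since $\langle w,\nabla f\rangle\asymp s$ and the Taylor remainder is $O(s^2)$, we have $\widehat w=w$ and $\gamma=1$. Part 1) follows from $\nabla|q|=|q'|e$. Part 2) follows from $\|DF-Id\|<1/2$.

Along the step, $s$ changes by a factor $1+O(\epsilon)$. There the first and second derivatives of $\log\mu$ are $O(\epsilon/s)$. Hence
\begin{align*}
\log\mu(F(z))-\log\mu(z)&=-\langle\nabla\log\mu,V\rangle+O(\epsilon s),\\
\log\det DF(z)&=-\dv V+O(\epsilon s).
\end{align*}
The two main terms add up to $-\dv(\mu V)/\mu$. This is zero, because $\mu V=\nabla\log|q|/|\delta_*|$ and $\log|q|$ is harmonic. By 1), the remaining $O(\epsilon s)$ is at most $\Theta(z)$ in absolute value when $\epsilon$ is small.
\end{proof}

\begin{lemma}\label{LemmaTrap}
Let $K^0\subset\Omega$ be compact and free of poles. There are $\eta,\varrho>0$ with the following property. If $z\in K^0$, $|g(z)-a|<\eta$, and all steps from points of $B(z)$ are shorter than $\varrho$, then the sequence starting at $z$ stays in $B(z)$.
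\end{lemma}

\begin{proof}
For $\zeta\in K^0$ choose $0<\varrho_\zeta<d(\zeta)/10$ and $\eta_\zeta>0$ such that $|g-g(\zeta)|\geq3\eta_\zeta$ on the ring with centre $\zeta$ and radii $\varrho_\zeta$ and $2\varrho_\zeta$. Suppose that $|z-\zeta|<\varrho_\zeta$, $|g(z)-g(\zeta)|<\eta_\zeta$ and $|g(z)-a|<\eta_\zeta$. Then the ring lies in $B(z)$, and $|q|>|q(z)|$ on it. A descent sequence with steps shorter than $\varrho_\zeta$ cannot cross it. Now cover $K^0$ by finitely many such neighbourhoods of points $\zeta$.
\end{proof}

{\bf Choice of $s_0$:} Write $\Omega$ as the union of a locally finite family of compact sets $\Sigma_1,\Sigma_2,\ldots$. Apply Lemma \ref{LemmaTrap} to $K_j^0=\Sigma_j\cap\{|g|\leq j\}$, obtaining $\eta_j$ and $\varrho_j$. Then apply Lemma \ref{LemmaMeasure} to $j$ and
$$K_j=\{(a,z):\ a\in\operatorname{supp}P,\ |a|\leq j,\ z\in K_j^0,\ |g(z)-a|\geq\eta_j\},$$
obtaining $\epsilon_j$. Choose a smooth positive $s_0\leq d$ on $\Omega$ such that
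$$[s_0]\leq\min\{\epsilon_j,\varrho_j/(2j)\}\qquad\text{on }\bigcup_{z\in\Sigma_j}B(z),\quad\text{for all }j.$$
These unions form a locally finite family in $\Omega$. So one can take $s_0=(\sum t_i\chi_i)^2$, where $\{\chi_i\}$ is a smooth partition of unity with compact supports and the $t_i>0$ are small enough.

\begin{lemma}\label{LemmaGross}
Use $s=s_0$, and let $\delta\in\Delta_{j_0}$ and $y\in Y\cup\{\infty\}$. Consider the pairs $(a,z_0)$ such that $z_n\to y$ and $(a,z_n)\in X=\bigcup_{j\geq j_0}K_j$ for all $n$. In Case 1 require also that $\lim|q(z_n)|>0$. These pairs form a null set for the product of $P$ and area.
\end{lemma}

\begin{proof}
By taking a countable union, we may restrict to the set $E$ of those pairs with $\eta\leq|q(z_n)|\leq M$ for all $n$. Here $\eta>0$ in Case 1 and $\eta=0$ in Case 2. In both cases there is $C$ such that, for every $z$ which is not a pole,
\begin{equation}\label{EqPotential}
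\int_{|g(z)-a|\geq\eta}\frac{dP(a)}{|g(z)-a|}\leq C .
\end{equation}

The map $\widetilde F(a,z)=(a,F(z))$ sends $E$ into itself, and it is injective on $X$. Indeed, if $F(z)=F(z')$ and $s(z')\leq s(z)$, then $|z-z'|\leq2s(z)/\kappa$, and part 2) of Lemma \ref{LemmaMeasure} gives $z=z'$.

Suppose that $E$ has positive measure. Choose a neighbourhood $U$ of $y$ such that the part of $E$ with $z_0\notin U$ has positive measure. Let $E_0\subset E$ be defined by $z_0\notin U$ and $z_n\in U$ for all $n\geq1$. Every pair in that part of $E$ eventually lands in $E_0$, and $F$ is a local diffeomorphism along the way. So $E_0$ has positive measure. By injectivity, the sets $\widetilde F^n(E_0)$ are pairwise disjoint. Part 3) of Lemma \ref{LemmaMeasure} gives
$$\det DF^n(z_0)\geq e^{-M}\mu(z_0)/\mu(z_n).$$

If $y=\infty$, let $\mathcal A_r=\{r\leq|z|\leq2r\}$ and let $r\to\infty$. Otherwise let $\mathcal A_r=\{r\leq|z-y|\leq2r\}$ and let $r\to0$. Integrate $1/|q|$ over the parts of the sets $\widetilde F^n(E_0)$ with $z\in\mathcal A_r$. By (\ref{EqPotential}) the total is at most $3\pi Cr^2$. Since $1/(\mu|q|)=s/|q'|$, changing variables gives
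\begin{equation}\label{EqArea}
\int_{E_0}\mu(z_0)\,\frac1{r^2}\sum_{z_n\in\mathcal A_r}\frac{s(z_n)}{|q'(z_n)|}\ dz_0\,dP(a)\leq3\pi Ce^M .
\end{equation}

Fix a pair in $E_0$. Its sequence crosses $\mathcal A_r$ with steps of length at most $d/2$. So, for $r$ close enough to its limit, the steps which start in $\mathcal A_r$ have total length at least $r/2$. By the Cauchy--Schwarz inequality,
$$\left(\frac{\kappa r}2\right)^2\leq\Big(\sum_{z_n\in\mathcal A_r}s(z_n)\Big)^2\leq\sum_{z_n\in\mathcal A_r}\frac{s(z_n)}{|q'(z_n)|}\ \sum_{z_n\in\mathcal A_r}s(z_n)|q'(z_n)| .$$
The series $\sum_ns(z_n)|q'(z_n)|$ converges. Indeed, part 1) of Lemma \ref{LemmaMeasure} comes from the estimate $\Theta=s|q'|/|\delta_*|+O(s^2)$, and we take each $\epsilon_j$ small enough that this gives $\Theta\geq s|q'|/(2|\delta_*|)$ on $K_j$. Here $|\delta_*|\leq j_0$, and $\sum_n\Theta(z_n)\leq M$.

The last factor above is bounded by a tail of this series, so it tends to $0$. Hence the integrand in (\ref{EqArea}) tends to infinity at every point of $E_0$. This contradicts Fatou's lemma.
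\end{proof}

\begin{proof}[Proof of Theorem \ref{TheoremWeight}]
Let $\delta$ and $z_0$ be Gaussian, let $a$ have distribution $P$, and let the three be independent. Call a sequence {\it good} if it converges to a zero of $q$. In Case 1, also call it good if it tends to infinity with $g\to0$ along the polygonal path.

{\bf Step 1: finitely many corrections.} Let $U_1,\ldots,U_I$ be discs of radius at most $1$ centred at $y_1,\ldots,y_I$. Assume that their closures are disjoint and contain no other points of $Y$. Let $s_I\leq1$ be smooth and positive on $\Omega\cup\{y_1,\ldots,y_I\}$ and equal to $s_0$ outside these discs. We claim that the sequence for $s_I$ is almost surely good.

Part 1) of Proposition \ref{PropositionBounded} still holds. Indeed, near a point $y_i$ with $i>I$ the step is at most $s_0/\kappa\leq|z-y_i|/\kappa$, which is the bound used in its proof. The proof of part 2) uses the weight only at non-critical points. The proof of part 3) applies to $y_1,\ldots,y_I$. So we need only consider sequences which stay in $\Omega$ and tend to $y=\infty$ or to $y=y_i$ with $i>I$.

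For such a sequence, $z_n\in\Sigma_{j(n)}$ with $j(n)\to\infty$, and $s_I=s_0$ on $B(z_n)$ for large $n$. The values $g(z_n)$ are bounded. So for large $n$ we have $z_n\in K^0_{j(n)}$, $|a|\leq j(n)$ and, almost surely, $\delta\in\Delta_{j(n)}$. The closure of $B(z_n)$ is a compact subset of $\Omega$, so the sequence does not stay in it. Lemma \ref{LemmaTrap} then gives $|q(z_n)|\geq\eta_{j(n)}$.

Thus a tail of the sequence lies in $X$. By Lemma \ref{LemmaGross} and part 2) of Proposition \ref{PropositionBounded}, this has probability zero, except in Case 1 when $g(z_n)\to0$. In that situation $y=\infty$, and the sequence is good by part 1) of Lemma \ref{LemmaMeasure}. This proves the claim.

{\bf Step 2: passage to the limit.} A good sequence stays at a positive distance from each $y_i$. Suppose that $s_0,\ldots,s_{i-1}$ have been defined. By Step 1, we can choose $U_i$ so small that, for each $I<i$, the sequence for $s_I$ enters $U_i$ with probability less than $2^{-i}$. Define $s_i$ by changing $s_{i-1}$ inside $U_i$, so that it becomes smooth and positive there and stays at most $1$.

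If $Y$ is finite, this process stops and we are done. Otherwise the $s_i$ stabilise on compact sets to a smooth function $s:\C\to(0,1]$. The sequences for $s$ and for $s_I$ coincide unless the latter enters some $U_i$ with $i>I$. This has probability at most $2^{-I}$. Since $I$ is arbitrary, the sequence for $\omega=1/s$ is almost surely good.

In Case 2, almost every $a$ is a regular value of $g$, so the convergence is quadratic.
\end{proof}

\section{Implementation details and conclusions}

\subsection{Implementation details}
Theorem \ref{TheoremMain} changes only the function given to BNQN. By the formulas for $\nabla f$ and $\nabla^2f$, a search direction needs $g$ and its first three derivatives at $k$ points. Each trial of the line search needs $g'/g$ at $k$ points. For functions of order less than $2$, which include all the meromorphic test functions in \cite{source}, one can use
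$$L(Z)=\frac1{2\sqrt Z}\left(\frac{g'}g(c+\sqrt Z)-\frac{g'}g(c-\sqrt Z)\right).$$
For example, $g=ze^z$ has asymptotic value $0$, but the transformed cost function is simply $|Z-c^2|^2/2$.

For entire $g$, the number of runs can also be bounded. Suppose that an unfound zero lies in $|z-c|<r$, and put $R=r^k$. By the residue theorem, $|L_S|\geq1/R$ somewhere on $|Z|=R$. Start each run at a random point of the non-empty open set where $\big||Z|-R\big|<1$ and $|L_S|>1/(2R)$. By part 1) of Theorem \ref{TheoremMain}, all these runs stay in a disc of radius $O(R^{1/(1-\beta)})$. By (\ref{EqSum}), all zeros in $|z-c|<r$ are almost surely found after $O(r^{k\beta/(1-\beta)})$ runs. Taking $k$ large and $\beta$ close to $\rho/k$ brings this exponent arbitrarily close to $\rho$. This bound does not include the cost of finding the initial points.

\subsection{Conclusions and future work}
Divergence of BNQN can persist under small changes of the initial point, the coefficients and the target value. After root powering it cannot occur for any meromorphic function of finite order with a zero or pole, and repeated runs find all the zeros. For arbitrary growth, a weight depending on the function removes almost all divergence not caused by the asymptotic value $0$.

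{\bf Open questions:} Our results are in exact arithmetic, and we report no numerical experiments. We have not bounded the number of iterations in one run, nor the precision needed for deflation. We do not know whether the condition $k>\rho/2$ in Theorem \ref{TheoremGeneric} is optimal, although Theorem \ref{TheoremDivergence} shows that $k=0$ fails for $\rho=1$. It would also be useful to have a formula for the weights in Theorem \ref{TheoremWeight} in terms of the growth of $g$.

\end{document}
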